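# Iterative Reweighting Reaches the Global $\ell_1-\ell_p$ Minimizer for Accurately Recoverable Random Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the iterative reweighted $\ell_1$ method with a fixed approximation parameter for $\ell_1-\ell_p$ minimization, $0<p<1$. Xiu, Kong, Li and Qi proved that its accumulation points are stationary when this parameter is below a threshold. We give conditions under which the same method stops at the exact global minimizer with high probability. We assume that the data come from an $s$-sparse signal whose nonzero entries are independent, have densities of bounded variation, and are bounded away from zero and infinity. The regularization parameter and a constant initial vector must be chosen suitably.

For an $m\times n$ matrix with the robust null space property and any sufficiently small fixed noise vector, $O(s\log m)$ linear programs suffice at fixed confidence and dynamic range. For Gaussian matrices with $s^5\ln^4(mn)\le m^{1-\zeta}$, $\zeta>0$, a bounded number suffices, even under Cauchy noise of constant scale. Both results rest on an isolation theorem that holds for every matrix and whose failure probability has the optimal order.

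**Keywords:** $\ell_1-\ell_p$ minimization, iterative reweighted $\ell_1$ method, global minimizer, finite termination, random signal

## 1 Introduction

A basic task in compressed sensing and regression is to estimate a sparse vector $v\in\mathbb R^n$ from $b=Av+\xi$, where $A\in\mathbb R^{m\times n}$ is known and $\xi$ is noise. The $\ell_p$ penalty with $0<p<1$ shrinks large entries less than the $\ell_1$ penalty does, and the least absolute deviation loss tolerates heavy tails. Together they give the $\ell_1-\ell_p$ minimization
$$\min_{x\in\mathbb R^n}\ F(x):=\|Ax-b\|_1+\lambda\|x\|_p^p,\qquad \lambda>0, \tag{1}$$
which is strongly NP-hard [4].

For smooth losses, Lu [14] introduced an iterative reweighted $\ell_1$ method whose approximation parameter $\epsilon$ stays fixed. Xiu et al. [18] carried it over to (1). Their main result [18, Theorem 4.1] states that, for $\epsilon$ below an explicit threshold, every accumulation point is a generalized first-order stationary point whose nonzero entries obey a lower bound.

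More is known for related methods. Successive linearization with vertex solutions terminates finitely on polyhedral concave problems; see Bradley et al. [3]. Liu et al. [12] proved convergence of the whole sequence for a proximal support shrinking method that covers (1). Wang et al. [17] obtained local rates for smooth losses. In each case the limit is only guaranteed to be stationary.

Global optimality requires assumptions on the data. For smooth losses, Chen and Zhou [5], Zhang and Zhang [19], and Loh and Wainwright [13] obtained global optimality or uniqueness of stationary points when the curvature of the loss outweighs the concavity of the penalty. For quantile regression, Fan et al. [8] showed that reweighting reaches the oracle estimator in two steps, using penalties that are constant for large arguments.

Neither mechanism is available in (1). The loss is piecewise linear and the penalty is strictly concave, so $F$ is strictly concave on every piece. Even with orthogonal columns and arbitrarily small noise, there can be $2^s$ local minimizers next to an $s$-sparse signal (Example 3.4). Can the method of [18] nevertheless find the global one, and how many iterations does it need?

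We answer this question when the nonzero entries of $v$ are random (Assumption 2.3), as they are in the experiments of [18]. The method and the threshold for $\epsilon$ are unchanged.

* For every $A$ and every fixed $\xi$, all runs confined to a cube of small radius $\rho$ around $v$ stop at one and the same point, except with probability $O(s\phi\rho)+\eta$. Here $\phi$ bounds the variation of the signal densities and $\eta>0$ is arbitrary. The order $s\phi\rho$ is optimal. For fixed $\eta$ and dynamic range, the runs take $O(s\log m)$ iterations. The count is logarithmic in the problem parameters if the noise entries are independent with bounded densities (Theorem 3.3).
* Under the robust null space property, small noise and a range condition on $\lambda$, that point is the unique global minimizer of (1). A run from a constant vector reaches it in two additional iterations (Theorem 4.2).
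* For Gaussian $A$ with $s^5\ln^4(mn)\le m^{1-\zeta}$, a specified $\lambda$, and a class of noise laws that includes the Cauchy law, the global minimizer is reached within $1+\lceil 8/\zeta\rceil$ iterations with probability tending to one (Theorem 4.3).

To our knowledge, these are the first guarantees of exact global optimality for this method with noisy data. The main step compares (1) with a copy in which the noise is amplified. It is a discrete relative of the sliding paraboloid argument for elliptic equations (see Savin [16]). The gap estimates are in the spirit of Beier and Vöcking [1]. Random perturbations have also been used to improve convergence rates for smooth problems [6].

Section 2 recalls the method and describes the signal model. Section 3 proves the isolation theorem, and Section 4 derives global optimality from it. Section 5 contains final remarks.

## 2 Preliminary

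This section collects properties of the method that hold for all data, and then states the assumption on the signal.

### 2.1 Notation

The columns of $A$ are $A_1,\dots,A_n$, and $a=\max_i\|A_i\|_1$. We write $f(x)=\|Ax-b\|_1$ and $\Phi(x)=\lambda\|x\|_p^p$. For an index set $I$, $\bar I$ is its complement and $x_I$ is the restriction of $x$ to $I$. We identify $\mathbb R^I$ with the vectors vanishing outside $I$. The all-ones vector is $\mathbf 1$.

### 2.2 The iterative reweighted $\ell_1$ method for (1)

Put $\tau=(\epsilon/(\lambda n))^{1/p}$. The threshold condition (10) of [18], which we assume throughout, reads
$$\lambda p\,\tau^{p-1}>a. \tag{2}$$

**Algorithm 1** (Algorithm 4 of [18])

Choose $x^0\in\mathbb R^n$ and set $k=0$.

1) Take any $x^{k+1}\in\operatorname{argmin}_y\big\{f(y)+\lambda p\sum_{i=1}^n\max\{|x_i^k|,\tau\}^{p-1}|y_i|\big\}$.

2) Increase $k$ by one and return to step 1).

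**End**

Each step is a linear program. We call any sequence so generated a *run*. For $x\in\mathbb R^n$ define
$$G_x(y)=f(y)+\lambda p\sum_{i:\,x_i\ne0}|x_i|^{p-1}|y_i|,\qquad S(x)=\operatorname{argmin}\{G_x(y):\operatorname{supp}y\subseteq\operatorname{supp}x\}.$$
The set $S(x)$ is a nonempty polytope, because $G_x$ is polyhedral and coercive on the feasible subspace.

**Lemma 2.1** *The solution set in step 1) is $S(x^k)$. Moreover:*

*(i) if $y\in S(x)$, $x_i\neq0$ and $\lambda p|x_i|^{p-1}>\|A_i\|_1$, then $y_i=0$;*

*(ii) if $y\in S(x)$ and $y\ne x$, then $F(y)<F(x)$;*

*(iii) if $x$ is a local minimizer of (1), then $S(x)=\{x\}$.*

**Proof** Setting $y_i$ to zero raises $f$ by at most $\|A_i\|_1|y_i|$. Hence a coordinate whose weight exceeds $\|A_i\|_1$ vanishes in every solution, which proves (i). By (2), all coordinates with $|x_i^k|\le\tau$ vanish in the solutions of both problems. On the remaining coordinates the two objectives agree. This proves the first assertion.

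For feasible $y$, strict concavity of $r\mapsto r^p$ gives
$$F(y)-F(x)\le G_x(y)-G_x(x),$$
with equality only if $|y_i|=|x_i|$ for all $i$. Let $y\in S(x)$ and $y\neq x$. If $F(y)\ge F(x)$, then $x\in S(x)$ and $y$ differs from $x$ only in signs. Their midpoint then has a smaller value of $G_x$, which is impossible. This proves (ii).

Finally, a point $z\ne x$ of the segment $[x,y]$ close to $x$ has the same signs as $x$ and satisfies $G_x(z)\le G_x(x)$. Thus $F(z)<F(x)$, which proves (iii). □

The next proposition contains [18, Theorem 4.1]. It extends the classical termination argument [3] to solutions that need not be vertices.

**Proposition 2.2** *Every run is eventually constant. Its limit $x^*$ admits a subgradient $\sigma$ of $\|\cdot\|_1$ at $Ax^*-b$ such that $x_i^*A_i^\top\sigma+\lambda p|x_i^*|^p=0$ for all $i$. Its nonzero entries satisfy $|x_i^*|\ge(\lambda p/\|A_i\|_1)^{1/(1-p)}$.*

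**Proof** Call the sign vector of $(x,Ax-b)$, with entries in $\{-1,0,1\}$, the pattern of $x$. Suppose that $x^j$ and $x^{l+1}$ have the same pattern, where $j\le l$. Then $G_{x^l}$ is affine on a feasible segment that starts at $x^j$ and extends slightly past its minimizer $x^{l+1}$. Hence $x^j\in S(x^l)$. Since $F(x^j)\ge F(x^l)$, Lemma 2.1(ii) gives $x^j=x^l$.

It follows that no three distinct iterates share a pattern. The run therefore visits finitely many points, and by Lemma 2.1(ii) it moves finitely often. The equation is the optimality condition for $x^*\in S(x^*)$, and the lower bound follows from Lemma 2.1(i). □

### 2.3 Random signals

From now on $b=Av+\xi$, and the following assumption is in force.

**Assumption 2.3** *The signal $v$ has a fixed support $T$ of size $s$, where $1\le s\le m$. The entries $v_i$, $i\in T$, are independent. Each has a density $\pi_i$ that vanishes outside $\{z:\beta\le|z|\le\chi\beta\}$, $\beta>0$, and has total variation at most $\phi$ on $\mathbb R$.*

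The uniform law on $[1,2]$ has $\phi=2$. Standard normal entries are covered by conditioning. For $\eta\le1/4$, with probability at least $1-2\eta$ they all satisfy $\eta/s\le|v_i|\le\sqrt{2\ln(2s/\eta)}$, and the conditioned densities have $\phi\le4$.

Note that $\pi_i\le\phi/2$. Let $V_i(z,r)$ be the variation of $\pi_i$ on $[z-r,z+r]$. It is the increment of the cumulative variation over an interval of length $2r$, so
$$|\pi_i(z+h)-\pi_i(z)|\le V_i(z,r)\quad(|h|\le r),\qquad \int_{\mathbb R}V_i(z,r)\,dz\le2r\phi. \tag{3}$$
We write $\pi=\prod_{i\in T}\pi_i$ and
$$g(d)=f(v+d)-f(v)=\|Ad-\xi\|_1-\|\xi\|_1 .$$
The function $g$ does not depend on $v$.

## 3 Isolation of the limit near the signal

No condition is placed on $A$ or $\lambda$ in this section. Fix $0<\rho\le\beta/64$ and let
$$\mathcal B=\{x\in\mathbb R^T:\|x-v\|_\infty\le\rho\}.$$
All points of $\mathcal B$ have the same signs as $v$.

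**Definition 3.1** *A run is confined if $x^0\in\mathcal B$ and $S(x^k)\subseteq\mathcal B$ for all $k\ge0$.*

### 3.1 Quadratic growth at a vertex

Let $\mathcal D$ be the set of $d\in\mathbb R^T$ with $\|d\|_\infty\le\rho$ such that the rows $j$ with $(Ad-\xi)_j=0$, restricted to $T$, have rank $s$. This set does not depend on $v$, and $|\mathcal D|\le\binom ms$.

If $x\in\mathcal B$ and $S(x)\subseteq\mathcal B$, every extreme point $y$ of $S(x)$ lies in $v+\mathcal D$. Otherwise some nonzero direction in $\mathbb R^T$ preserves all zero residuals at $y$. Then $G_x$ is affine, hence constant, on a short segment centered at $y$, so $y$ is not extreme.

Let $\nabla\Phi$ be the gradient of $\Phi$ in the coordinates of $T$, and put
$$c(z)=\lambda p(1-p)|z|^{p-2},\qquad \|e\|_v^2=\sum_{i\in T}c(v_i)e_i^2 .$$
The second derivative of $\lambda|z|^p$ is $-c(z)$. Since $(4/5)^2\ge3/5$ and $(64/63)^2\le6/5$, we have
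$$c(z)\ge\tfrac35c(v_i)\qquad\text{if }|z-v_i|\le\beta/4, \tag{4}$$
$$|\nabla_i\Phi(x)-\nabla_i\Phi(x')|\le\tfrac65c(v_i)|x_i-x_i'|\qquad\text{if }x,x'\in\mathcal B. \tag{5}$$
For $d,d'\in\mathcal D$ define
$$\Delta(d,d')=g(d')-g(d)+\nabla\Phi(v+d)^\top(d'-d)=G_{v+d}(v+d')-G_{v+d}(v+d).$$
The next lemma supplies the curvature that the loss lacks.

**Lemma 3.2** *Fix $A$ and $\xi$ with $\mathcal D\neq\emptyset$. Let $K\ge8$ and $8K\rho\le\beta$. With probability at least $1-2Ks\phi\rho$, there is $d^*\in\mathcal D$ such that*
$$\Delta(d^*,d)\ge\tfrac{3K}{10}\|d-d^*\|_v^2\qquad\forall d\in\mathcal D. \tag{6}$$

**Proof** For $u\in\mathbb R^T$ consider
$$\min_{d\in\mathcal D}\ g(d)+\tfrac1K\Phi(u+Kd).$$
Up to a factor and an additive constant, this is the objective of (1) at $u+Kd$, with signal $u$ and noise $K\xi$. Break ties by a fixed order, and let $U_d$ be the set of $u$ for which $d$ is selected. These Borel sets partition $\mathbb R^T$. Put $W_d=U_d+(K-1)d$.

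Let $v\in W_d$ with $\pi(v)>0$. Set $u=v-(K-1)d$ and $z=v+d=u+Kd$. For $d'\in\mathcal D$ and $e=d'-d$, the choice of $d$ gives
$$g(d')-g(d)\ge-\tfrac1K\big[\Phi(z+Ke)-\Phi(z)\big].$$
The segment from $z$ to $z+Ke=v+Kd'-(K-1)d$ stays within $2K\rho\le\beta/4$ of $v$ in each coordinate. Taylor's theorem and (4) yield
$$\Phi(z+Ke)-\Phi(z)\le K\nabla\Phi(z)^\top e-\tfrac{3K^2}{10}\|e\|_v^2 .$$
Hence (6) holds with $d^*=d$.

Suppose that $v$ also lies in $W_{d'}$. Adding the two instances of (6) and using (5), we get
$$\tfrac{3K}5\|e\|_v^2\le\big(\nabla\Phi(v+d)-\nabla\Phi(v+d')\big)^\top e\le\tfrac65\|e\|_v^2,$$
so $d'=d$. Thus the sets $W_d$ are disjoint on $\{\pi>0\}$. By translation and (3),
$$\begin{aligned}
\mathbb P\Big(v\in\bigcup_dW_d\Big)&=\sum_d\int_{U_d}\pi\big(u+(K-1)d\big)\,du\\
&\ge\prod_{i\in T}\int_{\mathbb R}\big(\pi_i(z)-V_i(z,K\rho)\big)_+dz\ \ge\ 1-2Ks\phi\rho.\qquad\square
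\end{aligned}$$

### 3.2 The common limit and the number of iterations

Let $\alpha=\max\{|A_{ji}|:1\le j\le m,\ i\in T\}$.

**Theorem 3.3** *Let $A$ be fixed and let Assumption 2.3 hold. Let $0<q\le1/2$, $0<\rho\le q\beta/32$ and $0<\eta<1$. Consider either of the following cases:*

*(a) $\xi$ is an arbitrary fixed vector, and $M=\chi^3\binom ms^2/\eta$;*

*(b) $\xi$ is independent of $v$, its entries are independent with densities bounded by $\psi$, and $M=8ms\chi\alpha\rho\psi/\eta$.*

*Let $N$ be the least positive integer with $q^{-N}\ge M$. With probability at least*
$$1-8s\phi\rho/q-\eta,$$
*there is a point $x^*$ such that every confined run satisfies $x^k=x^*$ for all $k\ge N$. On this event, $\mathcal B$ contains at most one local minimizer of (1).*

**Proof** We may assume $8s\phi\rho<q$. If $\mathcal D$ is empty, there is no confined run. Otherwise apply Lemma 3.2 with $K=4/q$, conditionally on $\xi$. Outside an event of probability at most $8s\phi\rho/q$ we obtain $d^*$ satisfying (6). Put $x^*=v+d^*$.

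*Contraction.* Let $x\in\mathcal B$ with $S(x)\subseteq\mathcal B$. Let $v+d$ be an extreme point of $S(x)$, and set $e=d-d^*$. The inequality $G_x(v+d)\le G_x(x^*)$ says that $g(d)-g(d^*)+\nabla\Phi(x)^\top e\le0$. With (5) and (6), this gives
$$\tfrac{3K}{10}\|e\|_v^2\le\Delta(d^*,d)\le\big(\nabla\Phi(x^*)-\nabla\Phi(x)\big)^\top e\le\tfrac65\sum_{i\in T}c(v_i)|x_i-x_i^*||e_i|. \tag{7}$$
By the Cauchy–Schwarz inequality, $\|e\|_v\le q\|x-x^*\|_v$. Taking convex combinations,
$$\|y-x^*\|_v\le q\|x-x^*\|_v\qquad\forall y\in S(x). \tag{8}$$
Since $c(\beta)\le\chi^2c(\chi\beta)$, every confined run satisfies
$$\|y-x^*\|_1\le2s\rho\chi q^k \tag{9}$$
for $y=x^0$ when $k=0$, and for all $y\in S(x^{k-1})$ when $k\ge1$.

It remains to show that $S(x^{k-1})=\{x^*\}$ for $k\ge N$, outside a further event of probability at most $\eta$.

*Case (a).* Put $\delta=\eta/\big(2\phi\binom ms^2\big)$. Fix distinct $d,d'\in\mathcal D$, choose $i$ with $|d_i'-d_i|=\|d'-d\|_\infty$, and condition on the other entries of $v$. On each of the intervals $\pm[\beta,\chi\beta]$, the function $v_i\mapsto\Delta(d,d')$ is monotone. By (4), its derivative has modulus at least $\frac35c(\chi\beta)\|d'-d\|_\infty$. Therefore
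$$|\Delta(d,d')|>\tfrac35c(\chi\beta)\,\delta\,\|d'-d\|_\infty \tag{10}$$
fails on a set of $v_i$ of length at most $4\delta$, hence with probability at most $2\phi\delta$. So (10) holds for all pairs with probability at least $1-\eta$.

On this event, suppose that $S(x^{k-1})$ has an extreme point other than $x^*$. Then (7) and (10) give $\|x^{k-1}-x^*\|_1>\delta/(2\chi^2)$. By (9), this implies $8s\phi\rho\,q^{k-1}>1/M$. Hence $q^k>1/M$, that is, $k<N$.

*Case (b).* Put $\delta=\eta/(4m\psi)$. For $z\in\mathbb R^T$ with support $T$, call $(z,\xi)$ *bad* if the convex function
$$d\mapsto\|Ad-\xi\|_1+\nabla\Phi(z)^\top d,\qquad d\in\mathbb R^T, \tag{11}$$
has a unique minimizer $d$, and $0<|(Ad-\xi)_j|\le\delta$ for some $j$.

Fix $z$, $j$ and the entries of $\xi$ other than $\xi_j$. Suppose that the $j$th residual at the unique minimizer $d$ is positive. Replace $|(Ad-\xi)_j|$ in (11) by $(Ad)_j$. Near $d$ this changes the function only by a constant, so $d$ is also the unique minimizer of the new convex function. That function does not involve $\xi_j$. Hence a residual in $(0,\delta]$ places $\xi_j$ in a fixed interval of length $\delta$. Negative residuals are treated in the same way. Thus
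$$\mathbb P_\xi\big((z,\xi)\text{ is bad}\big)\le2m\psi\delta\qquad\text{for each fixed }z.$$

The point $x^*$ depends on $\xi$, so this estimate must be transferred to it. Let $\mathcal E$ be the event that, for some $d\in\mathcal D$, the pair $(v+d,\xi)$ is bad with minimizer $d$. For fixed $\xi$, sum over $d$ and substitute $z=v+d$ in each term. For each $z$ at most one $d$ contributes, so (3) gives
$$\mathbb P(\mathcal E\mid\xi)\le\int\prod_{i\in T}\big(\pi_i(z_i)+V_i(z_i,\rho)\big)\,1_{\{(z,\xi)\text{ bad}\}}\,dz .$$
The product does not depend on $\xi$. By Fubini's theorem,
$$\mathbb P(\mathcal E)\le2m\psi\delta\,(1+2\phi\rho)^s\le\eta .$$

Suppose that $\mathcal E$ does not occur, and take a confined run. By Proposition 2.2 and (9), it eventually equals $x^*$. Then (8) gives $S(x^*)=\{x^*\}$. Hence $d^*$ is a strict local minimizer, and so the unique minimizer, of (11) for $z=x^*$. All nonzero residuals at $d^*$ therefore exceed $\delta$ in modulus.

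Any other $d\in\mathcal D$ is determined by its zero residuals, so one of these residuals is nonzero at $d^*$. Consequently $\alpha\|d-d^*\|_1>\delta$. For $k\ge N$, however, (9) gives $\alpha\|y-x^*\|_1\le\delta$ on $S(x^{k-1})$. Thus $x^*$ is the only extreme point of $S(x^{k-1})$.

In both cases, Lemma 2.1(iii) shows that a local minimizer in $\mathcal B$ generates a constant confined run. It must therefore equal $x^*$. □

With $q=1/2$ the failure probability is at most $16s\phi\rho+\eta$. The following example shows that the first term is optimal up to a constant factor.

**Example 3.4** Let $n=s$, $\lambda=1/p$, $H=2/p$, $w=(3/2)^{p-1}$ and $\rho\le1/64$. Let the $v_i$ be uniform on $[1,2]$, so that $\phi=2$. Take
$$f(x)=\sum_{i=1}^s\Big(H|x_i-v_i+\rho|+(H+w)|x_i-v_i-\rho|\Big).$$
This corresponds to a matrix with orthogonal columns and a fixed noise vector.

In each coordinate, $f$ has slopes $-(2H+w)$, $-w$ and $2H+w$. On $\mathcal B$ the penalty has slope $x_i^{p-1}\in(0,2)$. Consider any $x$ with, for each $i$, either $x_i=v_i-\rho<3/2$ or $x_i=v_i+\rho>3/2$. At such a point, both $F$ and $G_x$ have negative left and positive right derivatives in every coordinate. Both functions are separable, so $x$ is a strict local minimizer and $S(x)=\{x\}$.

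At least one choice is available for each $i$, and both are available if $|v_i-3/2|<\rho$. Hence $\mathcal B$ contains several local minimizers with probability at least
$$1-(1-2\rho)^s\ge1-e^{-s\phi\rho}.$$
For $v=\frac32\mathbf 1$ it contains $2^s$ of them, however small $\rho$ is.

## 4 Convergence to the global minimizer

To apply Theorem 3.3, we show that the run becomes confined and that every global minimizer lies in $\mathcal B$. Given $\mu>0$ with $\lambda\le\mu(\beta/2)^{1-p}$, put
$$t=(\lambda p/\mu)^{1/(1-p)}<\beta/2,\qquad \omega(r)=\min\{\lambda r^p,\mu r\}.$$
Call $x$ *compatible* if $|x_i|\ge t$ on $T$ and $|x_i|\le t$ on $\bar T$. The vector $t\mathbf 1$ is compatible and does not depend on the location of $T$. If $\rho\le t$, every $x$ with $\|x-v\|_\infty\le\rho$ is compatible.

**Lemma 4.1** *If $x$ is compatible and $v+d\in S(x)$, then*
$$g(d)+\mu\|d_{\bar T}\|_1-\mu\|d_T\|_1\le0. \tag{12}$$
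*If $v+d$ is a global minimizer of (1), then*
$$g(d)+\sum_{i\in\bar T}\omega(|d_i|)-\sum_{i\in T}\omega(|d_i|)\le0. \tag{13}$$

**Proof** At a compatible point, $v$ is feasible for the subproblem, and the weights are at most $\mu$ on $T$ and at least $\mu$ on $\bar T$. Thus (12) follows from $G_x(v+d)\le G_x(v)$.

For $i\in T$, concavity gives
$$|v_i|^p-|v_i+d_i|^p\le\min\{|d_i|^p,\ |v_i|^{p-1}|d_i|\},$$
and $\lambda|v_i|^{p-1}\le\mu$. Thus (13) follows from $F(v+d)\le F(v)$. □

A global minimizer exists because $F$ is continuous and coercive.

### 4.1 Matrices with the robust null space property

The matrix $A$ has the robust null space property [9, Chapter 4] with constants $0\le\gamma<1$ and $\kappa>0$ if
$$\|d_I\|_1\le\gamma\|d_{\bar I}\|_1+\kappa\|Ad\|_1\qquad\forall d\in\mathbb R^n,\ |I|\le s. \tag{14}$$

**Theorem 4.2** *Suppose that Assumption 2.3 and (14) hold. For $\nu>0$ put $\mu=(1+\gamma)/(2\kappa)$ and $\rho=4\kappa\nu/(1-\gamma)$. Let $0<q\le1/2$, and assume*
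$$\rho\le\frac{q\beta}{32},\qquad \frac ap\,\rho^{1-p}<\lambda\le\mu\Big(\frac\beta2\Big)^{1-p}. \tag{15}$$
*Let $\xi$, $\eta$ and $N$ be as in either case of Theorem 3.3. With probability at least*
$$1-8s\phi\rho/q-\eta-\mathbb P(\|\xi\|_1>\nu),$$
*problem (1) has a unique global minimizer, and every run from $x^0=t\mathbf 1$ equals it for all $k\ge N+2$.*

**Proof** Assume $\|\xi\|_1\le\nu$, so that $g(d)\ge\|Ad\|_1-2\nu$. For $0<\theta\le\mu$ and $|I|\le s$, (14) gives
$$\|Ad\|_1\ge\frac\theta\mu\|Ad\|_1\ge\frac{2\theta}{1+\gamma}\big(\|d_I\|_1-\gamma\|d_{\bar I}\|_1\big).$$
It follows that
$$g(d)+\theta\big(\|d_{\bar I}\|_1-\|d_I\|_1\big)\ge\frac{1-\gamma}{1+\gamma}\big(\theta\|d\|_1-\mu\rho\big). \tag{16}$$
Applying (14) to a coordinate vector shows that $a\ge1/\kappa>\mu$. By (15), $\lambda p\rho^{p-1}>a>\mu$. Hence $\rho<t$ and $\omega(\rho)=\mu\rho$.

Let $x$ be compatible. By (12) and (16) with $\theta=\mu$ and $I=T$, each $y\in S(x)$ satisfies $\|y-v\|_1\le\rho$ and is again compatible. Its entries outside $T$ have modulus at most $\rho$, so Lemma 2.1(i) gives $S(y)\subseteq\mathbb R^T$. Therefore the run $x^2,x^3,\dots$ is confined.

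Next let $\hat x=v+d$ be a global minimizer. We use the comparison of concave penalties due to Gribonval and Nielsen [10]. Let $I$ index the $s$ largest values of $|d_i|$, and let $r$ be the smallest of these values. Put $\theta=\omega(r)/r$, or $\theta=\mu$ if $r=0$.

Since $\omega$ is increasing, (13) remains true with $I$ in place of $T$. Since $\omega(z)/z$ is nonincreasing, we have $\omega(z)\le\theta z$ for $z\ge r$ and $\omega(z)\ge\theta z$ for $z\le r$. Hence the left side of (16) is nonpositive, and
$$\omega(\|d\|_1)\le\theta\|d\|_1\le\mu\rho=\omega(\rho).$$
Thus $\|d\|_1\le\rho$. By Lemma 2.1(i) and (iii), $\hat x\in\mathcal B$ and the constant run at $\hat x$ is confined. On the event of Theorem 3.3 we conclude that $\hat x=x^*=x^k$ for all $k\ge N+2$. □

A standard Gaussian matrix with $m\ge Cs\ln(en/s)$ satisfies (14) with high probability, with $\gamma=1/2$ and $\kappa=O(\sqrt s/m)$ [7]. For such a matrix, $q=1/2$ and $\|\xi\|_1\le\nu$, the failure probability under (15) is $O(s^{3/2}\phi\,\nu/m)+\eta$.

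The conclusion cannot hold for every signal. In Example 3.4, conditions (14) and (15) hold with $\gamma=0$ and $\kappa=1/(2H+w)$ once the noise is small, and the first step selects the left kink in each coordinate. If that kink lies just below $3/2$, the run stays there, although the right kink has a smaller value of $F$.

### 4.2 Gaussian matrices and heavy-tailed noise

With more observations, the noise need not be small. We consider noise laws with a bounded density such that, for some $c_0>0$,
$$\mathbb P(|\xi_1|\le r)\ge c_0r\quad\text{and}\quad\mathbb E|\xi_1|^r<\infty\qquad\text{for all }0<r<1. \tag{17}$$
The normal, Laplace and Cauchy laws qualify. The localization argument below follows the usual analysis of penalized quantile regression [2].

**Theorem 4.3** *Fix $p,\beta,\chi,\phi$, a number $\zeta\in(0,1)$, and a noise law as above. Let $A$ have independent standard normal entries, let $\xi$ have independent entries with this law, and let $v$ satisfy Assumption 2.3, with $A,\xi,v$ independent. Put $L=\ln(mn)$ and suppose that*
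$$s^5L^4\le m^{1-\zeta},\qquad\lambda=\sqrt{ms}\,L^2,\qquad x^0=\tfrac\beta2\,p^{1/(1-p)}\mathbf 1 .$$
*With probability tending to one as $m\to\infty$, problem (1) has a unique global minimizer, and every run from $x^0$ equals it for all $k\ge1+\lceil8/\zeta\rceil$.*

**Proof** Put $\mu=\lambda(\beta/2)^{p-1}$. Then $x^0=t\mathbf 1$, and $\omega(r)=\mu r$ for $r\le\beta/2$. Implied constants depend only on the fixed quantities, and $m$ is taken large.

Let $Z$ be standard normal and independent of $\xi_1$. By the symmetry of $Z$ and (17),
$$\mathbb Eg(d)=m\,\mathbb E\big(\|d\|_2|Z|-|\xi_1|\big)_+\ge c_1m\min\{\|d\|_2^2,\|d\|_2\},$$
where $c_1=c_0\,\mathbb P(|Z|\ge2)$. Set
$$s'=s+4/\beta^2,\qquad \rho=\frac{3\mu s'}{c_1m}.$$
Then $s\rho=O(m^{-\zeta/2})$, and in particular $\rho\le\min\{t,1\}$. We use three events, each of probability tending to one.

First, $\alpha\le\sqrt m$ and $\|\xi\|_1\le m^{1+\zeta/4}$. The former is a Gaussian tail bound for $ms$ entries. The latter follows from $\|\xi\|_1^r\le\sum_j|\xi_j|^r$ and Markov's inequality, with $r$ close to one.

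Second, let $\Sigma\subseteq\{-1,1\}^m$ consist of the sign vectors of $Ad-\xi$ for $d\in\mathbb R^T$, where zero is given the sign $+1$. By Sauer's lemma [15], homogeneous half-spaces in $\mathbb R^{s+1}$ induce at most $(m+1)^{s+1}$ patterns on $m$ points, so $|\Sigma|\le(m+1)^{s+1}$. The columns outside $T$ are independent of $\Sigma$. Hence
$$|A_i^\top\sigma|<\mu\qquad\forall i\in\bar T,\ \sigma\in\Sigma \tag{18}$$
fails with probability at most $2n(m+1)^{s+1}e^{-\mu^2/(2m)}\to0$.

Third, the functions $z\mapsto|z-\xi_j|-|\xi_j|$ are 1-Lipschitz and vanish at zero. The symmetrization and contraction inequalities [11, Lemma 6.3 and Theorem 4.12], each of which costs a factor two, give
$$\mathbb E\sup_{\|d\|_1\le r}|g(d)-\mathbb Eg(d)|\le4r\,\mathbb E\|A^\top\varepsilon\|_\infty\le4r\sqrt{2m\ln(2n)},$$
where $\varepsilon$ is a vector of independent random signs. By Markov's inequality, the supremum exceeds $\mu r/4$ with probability $O(L^{-3/2})$. A union bound over $O(L)$ radii $r=2^l\rho$ shows that, with probability tending to one,
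$$g(d)\ge c_1m\min\{\|d\|_2^2,\|d\|_2\}-\tfrac\mu2\|d\|_1\qquad\text{if }\rho\le\|d\|_1\le m^{1/p}. \tag{19}$$

Assume that all three events occur. Let $d$ lie in the range of (19) and satisfy (12) or (13). Put $J=T\cup\{i:|d_i|>\beta/2\}$. Either inequality implies $g(d)+\mu\|d\|_1-2\mu\|d_J\|_1\le0$, and therefore
$$c_1m\min\{\|d\|_2^2,\|d\|_2\}+\tfrac\mu2\|d\|_1\le2\mu\sqrt{|J|}\,\|d\|_2. \tag{20}$$
This is impossible if $\|d\|_2\le1$. In that case $|J|\le s'$, and completing the square gives $\|d\|_1\le2\mu s'/(c_1m)<\rho$.

*The iterates.* Let $x$ be compatible and $y=v+d\in S(x)$. Since $g$ is convex and $g(0)=0$, inequality (12) persists when $d$ is scaled down. If $\|d\|_1>\rho$, scaling it to $\ell_1$ norm $\rho\le1$ contradicts the preceding paragraph. So $\|d\|_1\le\rho$.

Let $\sigma\in\Sigma$ be the sign vector of $Ay_T-b$. Then
$$f(y)\ge\sigma^\top(Ay-b)=f(y_T)+\sum_{i\in\bar T}y_iA_i^\top\sigma .$$
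The weights outside $T$ are at least $\mu$. By (18), $G_x(y)>G_x(y_T)$ unless $y=y_T$. Hence $S(x)\subseteq\mathcal B$ for every compatible $x$, and the run $x^1,x^2,\dots$ is confined.

*The global minimizers.* Let $\hat x=v+d$ be a global minimizer. From $F(\hat x)\le F(v)$ we get
$$\|\hat x\|_p^p\le\|\xi\|_1/\lambda+s(\chi\beta)^p=o(m).$$
This gives $\|d\|_1\le m^{1/p}$. Moreover $|J|\le s+(2/\beta)^p\|\hat x\|_p^p$, so
$$\mu^2|J|=O\big(\lambda^2s+\lambda\|\xi\|_1\big)=O(m^{2-\zeta/4}).$$
Thus (20) is also impossible if $\|d\|_2>1$, and we conclude that $\|d\|_1<\rho$. Hence $\hat x$ is compatible and $\{\hat x\}=S(\hat x)\subseteq\mathcal B$. The constant run at $\hat x$ is confined.

Finally apply Theorem 3.3(b), conditionally on $A$, with $q=m^{-\zeta/4}$ and $\eta=m^{-1/2}$. We have $\rho\le q\beta/32$, and the failure probability tends to zero. When $\alpha\le\sqrt m$, we also have $M=O(m^{2-\zeta/2})\le m^2$, so $N\le\lceil8/\zeta\rceil$. Therefore $\hat x=x^*=x^k$ for all $k\ge N+1$. □

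## 5 Concluding remarks

For arbitrary data, the fixed-$\epsilon$ method of [18] terminates at a stationary point. For random signals under the conditions of Theorem 4.2 or 4.3, we have shown that with high probability this point is the unique global minimizer, and we have bounded the number of linear programs needed to reach it. These conclusions require exact subproblem solutions and noise that does not depend on the signal. Example 3.4 shows that the failure probability in Theorem 3.3 has the right order. We do not claim that the noise level in Theorem 4.2 or the power $s^5$ in Theorem 4.3 is optimal.
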